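# On the Value of Waiting for Private Language Identification and Generation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Li, Han, Jiang and Gao showed that pure differential privacy (DP) can destroy the exponential error rate of language generation unless a witness bound is public. We ask whether a learner can replace this public knowledge by deciding when to stop reading. Privacy covers the stopping time, and the error is measured against the expected sample size. For identification, stopping gives an exponential rate on every countable collection whenever the best risk is attained. For generation from a finite collection, it gives an exponential rate if and only if the collection splits into at most two parts, each with an infinite intersection. So two disjoint languages become easy, and three stay hard. In the positive case the exponent is at least $\min\{(1-e^{-\varepsilon})m,\ \varepsilon m^2\}$, where $m$ is the mass floor. This bound extends to countable collections when only one language is good, and there both the square and its constant are optimal. The upper bounds come from an exact description of the achievable exponents for every task with a single correct answer.

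**Keywords:** differential privacy, language generation, language identification, universal rates, stopping rules, Baire category

## 1 Introduction

Gold (1967) asked a learner to identify a language from positive examples, and Kleinberg and Mullainathan (2024) asked it only to generate a new string. Høgsgaard and Pabbaraju (2026) posed both tasks in an agnostic statistical model. The learner knows a countable collection $\mathcal C=\{L_1,L_2,\dots\}$ of subsets of a countable universe $\mathcal U$, and it sees i.i.d. strings from an unknown distribution $D$.

- **Identification.** Find a language of $\mathcal C$ with the largest $D$-mass.
- **Generation.** Find a string of $\operatorname{supp}(D)$ that is not in the sample.

Li et al. (2026a) studied both tasks under differential privacy (Dwork et al., 2006). Their main separation concerns generation. A generator must discard the languages that contain a string outside the support. If a bound on the positions of these *witnesses* is public, pure DP keeps an exponential error rate. Otherwise the best rate is $e^{-o(n)}$, even for two disjoint languages.

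That lower bound compares nearby distributions at one common sample size. But a learner that notices a rare and decisive string could go on reading until it may act on that string privately. This suggests a question:

> *Can a private stopping rule take the place of a public witness bound?*

### 1.1 Main results

The answer depends on the *core number* $\chi(\mathcal C)$. This is the least number of infinite sets, called cores, such that every language contains one of them. Table 1 collects the results.

| Task under pure $\varepsilon$-DP, no public bound | Fixed sample size | Stopping rule |
|---|---|---|
| Identification, countable $\mathcal C$ | $e^{-o(n)}$ | exponent $\ge\frac14g^2\min\{g^2,\varepsilon\}$ |
| Generation, countable $\mathcal C$, one good language | $e^{-o(n)}$ | exponent $\ge\min\{\theta m,\varepsilon m^2\}$ |
| Generation, finite $\mathcal C$, $\chi=2$ | $e^{-o(n)}$ | exponent $\ge\min\{\theta m,\varepsilon m^2\}$ |
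| Generation, finite $\mathcal C$, $\chi\ge3$ | $e^{-o(n)}$ | $e^{-o(n)}$ |

**Table 1.** Exponent $\rho$ means error about $e^{-\rho n}$, where $n$ is the expected sample size. Here $\theta=1-e^{-\varepsilon}$, $g$ is the risk gap (Section 3), and $m$ is the mass floor (Section 4). An entry $e^{-o(n)}$ means that every subexponential rate is achievable (Li et al., 2026a) and no exponential rate is. The impossibility holds for some collections in the first two rows, and for all collections in the last two.

We prove the following.

- **Three master lemmas (Section 2).** A *transfer lemma* and a *propose-and-verify lemma* determine all achievable exponents for tasks with one correct answer (Theorem 2.4). A *common-core lemma* isolates a further obstruction in generation, where many answers are correct.
- **Identification (Section 3).** A private stopping rule has an exponential rate at every distribution with an optimal language. The known general guarantee is $e^{-o(n)}$, even without privacy.
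- **Generation (Section 4).** A finite collection admits an exponential rate if and only if $\chi\le2$ (Theorem 4.3). This is our main result.
- **Lower bounds (Section 5).** The powers $g^4$ and $m^2$ are necessary. Our generation exponent has order $m\min\{1,\varepsilon m\}$, while a public witness index gives order $m\min\{1,\varepsilon\}$. Not knowing the index therefore turns $\varepsilon$ into $\varepsilon m$.

**Borrowed and new ingredients.** The tasks, assumptions and parameters come from Høgsgaard and Pabbaraju (2026) and Li et al. (2026a). The divergence that we use is known, and so is the pattern of proposing, verifying and retrying. To our knowledge, the two-core theorem, the exact region of private exponents, and the sharp bounds in $m$ and $g$ are new.

**Why waiting helps, and why only up to two cores.** Suppose that $Q$ differs from $D$ by a string of mass $m$ that changes the answer. A learner that sees this string can read about $k/(\varepsilon m)$ samples before it answers. Under $D$, that answer then has probability only $e^{-k}$. In the other direction, the learner stops after about $k/\theta$ samples under $D$, so it must do the same under $Q$ with probability about $e^{-km}$. The exponent at $Q$ is thus $km$ divided by $k/(\varepsilon m)$, which is $\varepsilon m^2$.

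Now let the support contain two cores. Tiny perturbations can remove either one, and this forces a very long wait. If these are the only cores, the wait is harmless, because either choice is valid. If there is a third core, the learner sometimes stops early and chooses it. This error is too large for the time spent.

### 1.2 Related work

**Language identification and generation.** Kalavasis et al. (2025) studied the realizable statistical model with the universal rates of Bousquet et al. (2021). Mehrotra et al. (2026) treat privacy in the limit, and Wang and Ye (2026) treat private uniform generation. Unions of two classes with infinite cores also appear in the non-private online theory of Li et al. (2026b). In agnostic classification with a fixed sample size, Hanneke and Moran (2026) show that no infinite class has an exponential rate.

**Private sequential testing.** Canonne et al. (2019) showed that clamped likelihood ratios govern private tests. Azize et al. (2025) introduced the divergence $\inf_P\{\varepsilon\,\mathrm{TV}(Q,P)+\mathrm{KL}(P\|D)\}$, whose dual form we use. Jourdan and Azize (2025), Michel et al. (2025) and Jacobsen et al. (2026) bound private stopping times at a prescribed confidence. Inequality (1) below is an asymptotic counterpart of Proposition 3.1 of Jacobsen et al. Those results need separated hypotheses. In our hard instances the hypotheses are at distance zero, so no uniform confidence level is possible.

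**Classical tools.** Retrying after a failed verification is the idea of Yamamoto and Itoh (1979). For two simple hypotheses without privacy, the product form of the exponent region is classical (see Polyanskiy and Verdú, 2011). Li and Wang (2024) study the gain from sequential sampling in universal classification. We pass from cycles to a potential as Rockafellar (1966) does. Dembo and Peres (1994) gave a topological criterion for consistent testing.

## 2 Setup and three master lemmas

**Notation.** Let $\mathcal U=\{u_1,u_2,\dots\}$ and $\mathcal U_\ell=\{u_1,\dots,u_\ell\}$. Fix $\varepsilon\in(0,\infty)$ and put $\theta=1-e^{-\varepsilon}$. We write $\Pr_D$ when the stream $x_1,x_2,\dots$ is i.i.d. from $D$. Asymptotics refer to $k\to\infty$ unless stated otherwise, and constants may depend on $\varepsilon$ and on the distributions.

A *sequential algorithm* reads the stream in order, stops at a time $\tau\ge1$, and returns an element $\hat y$ of a countable set.

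**Definition 2.1 (Privacy with stopping).** A sequential algorithm is $\varepsilon$-DP if, for all $n$ and $y$, changing one entry of the stream changes the probability of $\{\tau=n,\ \hat y=y\}$ by a factor of at most $e^\varepsilon$.

**Errors and exponents.** A *learner* is a sequence $(\mathcal A_k)_{k\ge1}$ of $\varepsilon$-DP sequential algorithms. Let $n_k(D)=\mathbb E_D\tau$ and $e_k(D)$ be the expected sample size and the error of $\mathcal A_k$. For an identifier and a generator, respectively,
$$e_k(D)=\sup_{L\in\mathcal C}D(L)-\mathbb E_D[D(\hat L)],\qquad e_k(D)=\Pr\nolimits_D\big[\hat x\notin\operatorname{supp}(D)\setminus\{x_1,\dots,x_\tau\}\big].$$
If the numbers $n_k(D)$ are finite and tend to infinity, the *exponent* at $D$ is
$$\rho(D)=\liminf_{k\to\infty}\frac{\log(1/e_k(D))}{n_k(D)}.$$
Otherwise we put $\rho(D)=0$. A positive exponent forces $e_k(D)\to0$. A learner has an *exponential rate* on a family of distributions if $\rho>0$ on that family. It has *fixed sample size* if $\tau=k$ always.

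**The divergence.** Define
$$d(Q\|D)=\sup_{f:\,\mathcal U\to[0,\varepsilon]}\big\{\mathbb E_Qf-\log\mathbb E_De^{f}\big\}.$$
Lemma A.1 lists its elementary properties, including $0\le d\le\varepsilon\,\mathrm{TV}$.

For a given learner, we say that $Q$ *conflicts with* $D$ if some set $F$ of outputs and some $c>0$ satisfy $\Pr_Q[\hat y\in F]\to1$ and $e_k(D)\ge c\Pr_D[\hat y\in F]$ for all $k$.

**Lemma 2.2 (Transfer).**

(a) If an $\varepsilon$-DP sequential algorithm has $\Pr_Q[\tau\le N,\ \hat y\in F]\ge a>0$, then
$$\Pr\nolimits_D[\hat y\in F]\ \ge\ \tfrac a2\exp\big(-N\,d(Q\|D)-\varepsilon\sqrt{N/a}\,\big).$$

(b) If $\rho(Q)>0$ and $Q$ conflicts with $D$, then
$$\log(1/e_k(D))\le\big(d(Q\|D)+o(1)\big)\,n_k(Q).\tag{1}$$

(c) Let $D_1,\dots,D_h,D_{h+1}=D_1$ have positive exponents, and let each $D_{j+1}$ conflict with $D_j$. Then $\prod_{j\le h}\rho(D_j)\le\prod_{j\le h}d(D_{j+1}\|D_j)$.

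*Proof.* (a) Rounding down, we may assume that $N$ is an integer. For $S\in\mathcal U^N$, let $\varphi(S)$ be the probability of $\{\tau\le N,\hat y\in F\}$ on a stream that begins with $S$. By privacy, $\varphi$ is positive everywhere, and one entry changes $\log\varphi$ by at most $\varepsilon$.

Put $H_j(x_1,\dots,x_j)=\log\mathbb E_{D^{N-j}}\varphi(x_1,\dots,x_j,\cdot)$. As a function of $x_j$, it takes values in an interval of length $\varepsilon$, and $\log\mathbb E_{x_j\sim D}e^{H_j}=H_{j-1}$. The expression that defines $d$ is unchanged when a constant is added to $f$. Hence $\mathbb E_{x_j\sim Q}H_j\le H_{j-1}+d(Q\|D)$. Averaging and summing over $j$ gives
$$\mathbb E_{Q^N}\log\varphi\le\log\mathbb E_{D^N}\varphi+N\,d(Q\|D).$$

Under $Q^N$, the event $\varphi\ge a/2$ has probability at least $a/2$. The Efron–Stein inequality gives $\operatorname{Var}(\log\varphi)\le N\varepsilon^2/4$. By Chebyshev's inequality, $\log\varphi$ is within $\varepsilon\sqrt{N/a}$ of its mean except with probability $a/4$. The two events intersect, so $\mathbb E_{Q^N}\log\varphi\ge\log(a/2)-\varepsilon\sqrt{N/a}$. This proves (a).

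(b) Fix $\gamma>0$ and put $N=(1+\gamma)n_k(Q)$. By Markov's inequality, $\Pr_Q[\tau\le N,\hat y\in F]\ge\gamma/(1+\gamma)-o(1)$. Apply (a), and then let $\gamma\to0$.

(c) Multiply (1) around the cycle and divide by $\prod_jn_k(D_j)$. ∎

With a fixed sample size, (1) gives $\rho(D)\le d(Q\|D)$ for each conflict separately. With stopping, only the products in (c) remain, and the second lemma shows that they can be attained.

A *labeled family* is a set $\mathcal P$ of distributions with a map $y$ from $\mathcal P$ to a countable set. Its error is $e_k(D)=\Pr_D[\hat y\ne y(D)]$. We assume no separation or regularity.

**Lemma 2.3 (Propose and verify).** Let $B,R:\mathcal P\to(0,\infty)$ satisfy
$$R(D)\le B(Q)\,d(Q\|D)\quad\text{whenever }y(Q)\ne y(D).\tag{2}$$
Then some learner satisfies, for every $D\in\mathcal P$,
$$n_k(D)\le(B(D)+o(1))\,k,\qquad e_k(D)\le e^{-(R(D)-o(1))k}.$$
Moreover, there are integers $\bar\tau_k$ such that $\sqrt k\le\tau\le\bar\tau_k$ on every stream.

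*Proof sketch.* A short private histogram suggests a distribution $Q\in\mathcal P$. A private goodness-of-fit test checks $Q$ on about $B(Q)k$ fresh strings, and the procedure restarts if the test rejects. The difficulty is to control infinitely many wrong proposals when tails decay arbitrarily slowly. The full proof is in Appendix B. ∎

**Theorem 2.4 (All achievable exponents).** Let $\mathcal P$ be a labeled family with at least two labels, and let $\varrho:\mathcal P\to(0,\infty)$. Some learner has $\rho\ge\varrho$ on $\mathcal P$ if and only if
$$\prod_{j=1}^h\varrho(D_j)\le\prod_{j=1}^hd(D_{j+1}\|D_j)$$
for all $D_1,\dots,D_h,D_{h+1}=D_1$ in $\mathcal P$ whose consecutive labels differ.

*Proof.* Necessity is Lemma 2.2(c), with $F=\{y(D_{j+1})\}$.

For sufficiency, draw an edge $Q\to D$ of weight $d(Q\|D)/\varrho(D)$ whenever the labels differ. This graph is strongly connected. Give a walk the product of its edge weights. By hypothesis, every closed walk has weight at least $1$. In particular, all edge weights are positive.

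Fix $D_0$, and let $B(D)$ be the infimum of the weights of walks from $D_0$ to $D$. Appending one fixed walk from $D$ to $D_0$ shows that $B(D)>0$. Every edge $Q\to D$ satisfies $B(D)\le B(Q)d(Q\|D)/\varrho(D)$. So (2) holds with $R=\varrho B$, and Lemma 2.3 applies. ∎

Both of our applications obtain (2) in the same way.

**Corollary 2.5.** Let $\alpha,\beta:\mathcal P\to(0,\infty)$, with $\alpha\le\bar\alpha$ for a constant $\bar\alpha$. Suppose that $d(Q\|D)\ge\min\{\alpha(D),\beta(Q)\}$ whenever $y(Q)\neq y(D)$. Then Lemma 2.3 applies with $R=\alpha$ and $B=\max\{1,\bar\alpha/\beta\}$, and it gives $\rho\ge\alpha\min\{1,\beta/\bar\alpha\}$.

*Proof.* If $d(Q\|D)\ge\alpha(D)$, use $B(Q)\ge1$. Otherwise $B(Q)d(Q\|D)\ge B(Q)\beta(Q)\ge\bar\alpha\ge\alpha(D)$. ∎

The third lemma says that languages handled on a single time scale must share a core.

**Lemma 2.6 (Common core).** Let $L_1,\dots,L_h$ be infinite subsets of a set $V\subseteq\mathcal U$, and let $s_k\to\infty$. Suppose that a generator satisfies
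$$n_k(D)=O(s_k)\quad\text{and}\quad e_k(D)\le e^{-\Omega(s_k)}$$
for every $D$ with $L_i\subseteq\operatorname{supp}(D)\subseteq V$ for some $i$. Then $L_1\cap\dots\cap L_h$ is infinite.

*Proof sketch.* Baire's theorem makes the time bound uniform on an open set of distributions. Inside it, Lemma 2.2(a) confines the output to each $L_i$ in turn, on smaller and smaller open sets. The full proof is in Appendix B. ∎

## 3 Private language identification with stopping

**Assumption 3.1 (Attained optimum).** Some language of $\mathcal C$ maximizes $D(L)$.

Let $i^\star(D)$ be the least index of a maximizer. The *gap* is $g(D)=\min_{i<i^\star}\big(D(L_{i^\star})-D(L_i)\big)>0$, with $g(D)=1$ if $i^\star=1$.

**Theorem 3.2 (Exponential identification).** Every countable collection has an $\varepsilon$-DP identifier such that, for every $D$ that satisfies Assumption 3.1,
$$\rho(D)\ge\tfrac14\,g(D)^2\min\{g(D)^2,\varepsilon\}.$$

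*Proof.* Label each distribution by $i^\star$. The identification error is at most the probability of a wrong label.

Let $i=i^\star(P)<j=i^\star(P')$. The function $\mathbf 1_{L_j}-\mathbf 1_{L_i}$ has mean at least $g(P')$ under $P'$ and at most $0$ under $P$. Hence $\mathrm{TV}(P,P')\ge g(P')/2$. By Lemma A.1(b), the divergence in either direction is at least $\alpha(P')$, where $\alpha=\frac14g\min\{g,\varepsilon\}$.

Corollary 2.5 with $\beta=\alpha$ and $\bar\alpha=\frac14\min\{1,\varepsilon\}$ gives
$$\rho\ge\frac{g^2\min\{g^2,\varepsilon^2\}}{4\min\{1,\varepsilon\}}\ge\tfrac14g^2\min\{g^2,\varepsilon\}.\qquad∎$$

## 4 Private language generation with stopping

In this section all languages are infinite. A language is *good* for $D$ if it lies in $\operatorname{supp}(D)$, and *bad* otherwise. The *witness index* $w(D)$ is the least $w\ge1$ such that each bad language meets $\mathcal U_w\setminus\operatorname{supp}(D)$.

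**Assumption 4.1 (Admissibility).** Some language is good for $D$, and $w(D)<\infty$.

We call such a distribution *admissible*. For a finite collection, the second condition is automatic. Let $L_D$ be the first good language. The *mass floor* $m(D)>0$ is the least $D$-mass of a string in $L_D\cap\mathcal U_{w(D)}$, or $1$ if this set is empty. The generator knows neither $w(D)$ nor $m(D)$.

**Theorem 4.2 (Exponential generation without a public bound).** Let $\mathcal C$ be countable.

(a) Some $\varepsilon$-DP generator satisfies
$$\rho(D)\ge\min\{\theta\,m(D),\ \varepsilon\,m(D)^2\}\tag{3}$$
at every admissible $D$ with exactly one good language.

(b) If $\chi(\mathcal C)\le2$, some $\varepsilon$-DP generator satisfies (3) at every admissible $D$.

*Proof.* Assign to each language a core that it contains. In (a), each language is its own core. In (b), use at most two cores. Let $\mathcal P$ consist of the admissible distributions whose good languages are all assigned the same core, and let that core be the label.

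*The divergence.* Let $Q,D\in\mathcal P$ have different labels. Then $L_Q$ is bad for $D$, and $L_D$ is bad for $Q$. We apply Lemma A.1(c) in two cases.

- If $w(D)\le w(Q)$, some $u\in L_Q\cap\mathcal U_{w(Q)}$ has $D(u)=0$. So $d(Q\|D)\ge\varepsilon Q(u)\ge\varepsilon\,m(Q)$.
- If $w(D)>w(Q)$, some $u\in L_D\cap\mathcal U_{w(D)}$ has $Q(u)=0$. So $d(Q\|D)\ge\theta D(u)\ge\theta\,m(D)$.

Corollary 2.5 applies with $\alpha=\theta m$, $\bar\alpha=\theta$ and $\beta=\varepsilon m$. It gives a learner that selects a core with the exponent (3) on $\mathcal P$.

*The output.* Return a uniform string among the first $\bar\tau_k2^{k\bar\tau_k}$ strings of the selected core. This step is post-processing. It repeats a sample string with probability at most $2^{-k\bar\tau_k}=e^{-\omega(k)}$. The correct core lies in the support, so (3) holds on $\mathcal P$. This proves (a).

*The remaining distributions.* In (b), an admissible $D\notin\mathcal P$ has both cores in its support. Every selection is then valid, so $e_k(D)\le2^{-k\bar\tau_k}$. Since $\sqrt k\le n_k(D)\le\bar\tau_k$, we get $\rho(D)=\infty$. ∎

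Part (b) covers every pair of languages. It also covers the countable realizable collection in Remark 4.8 of Li et al. (2026a), for which no fixed sample size gives an exponential rate. The next theorem shows that two cores are the limit.

**Theorem 4.3 (Two cores, and no more).** Let $\mathcal C$ be finite and $\varepsilon\in(0,\infty)$. An $\varepsilon$-DP generator with an exponential rate on all admissible distributions exists if and only if $\chi(\mathcal C)\le2$.

*Proof sketch.* Sufficiency is Theorem 4.2(b). For necessity, we find a fastest time scale $s_k$ and an infinite cell $A$ of the Venn diagram of $\mathcal C$ from which the generator answers at that scale. Every admissible distribution that avoids $A$ has error $e^{-\Theta(s_k)}$, so it can afford only $O(s_k)$ samples. By Lemma 2.6, the languages that avoid $A$ share a core. All other languages contain $A$. The full proof is in Appendix C. ∎

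**Remark 4.4 (Long waits are needed).** Apply Lemma 2.6 with $V=\mathcal U$ and $s_k=k$. For a finite collection, an exponential rate with $n_k(D)=\Theta(k)$ at every admissible $D$ forces $\chi=1$. This includes fixed sample sizes. So when $\chi=2$, the sample sizes cannot all have the same order. Our generator exceeds order $k$ only when both cores lie in the support.

## 5 Lower bounds

Both bounds apply Lemma 2.2(c) to cycles of length two. One distribution stays fixed while the other approaches it.

**Theorem 5.1 (The fourth power is necessary).** There are a countable collection and distributions $D,Q_3,Q_4,\dots$ that satisfy Assumption 3.1, with $g(D)=1$ and $g(Q_j)\to0$, for which the following holds. Every $\varepsilon$-DP identifier with an exponential rate on these distributions has
$$\rho(D)\,\rho(Q_j)\le C\,g(Q_j)^4,$$
where $C$ is an absolute constant. No such identifier has fixed sample size.

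*Proof.* Take strings $a,b$ and $c_j,c_j'$ for $j\ge2$. Let $L_1=\{a\}$ and $L_j=\{b,c_j'\}\cup\{c_i:i\ne j\}$ for $j\ge2$. Put $\mu_j=2^{-2^j}$ and $\sigma=\sum_{j\ge2}\mu_j<0.07$. Define
$$D(a)=\tfrac{1-\sigma}2,\quad D(b)=\tfrac{1-5\sigma}2,\quad D(c_j)=2\mu_j,\quad D(c_j')=\mu_j.$$
Then $D(L_j)=D(L_1)-\mu_j$, so $L_1$ is optimal.

Obtain $Q_j$ from $D$ by exchanging the masses of $c_j$ and $c_j'$ and moving mass $\mu_{j-1}$ from $a$ to $b$. Under $Q_j$, the language $L_j$ beats $L_1$ by $2\mu_{j-1}$, and it beats every other $L_i$ by $\mu_i+\mu_j$. So $g(Q_j)=\mu_{j-1}+\mu_j$.

The set $F=\{L_j\}$ and its complement show that $D$ and $Q_j$ conflict with each other, with $c=\mu_j$. In either direction, $d$ is at most the KL divergence, and hence at most the chi-square divergence. Since $\mu_j=\mu_{j-1}^2$, the latter is at most $C'g(Q_j)^2$ for an absolute constant $C'$. Lemma 2.2(c) gives the bound.

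With a fixed sample size, (1) would give $\rho(D)\le C'g(Q_j)^2$ for all $j$, and so $\rho(D)=0$. ∎

**Theorem 5.2 (The square and its constant are necessary).** There are a countable collection and admissible distributions $D,Q_1,Q_2,\dots$, each with exactly one good language, with $m(D)=1$ and $m(Q_j)\to0$, for which the following holds. Every $\varepsilon$-DP generator with an exponential rate on these distributions has
$$\rho(D)\,\rho(Q_j)\le(1+o(1))\,\theta\,\varepsilon\,m(Q_j)^2\qquad(j\to\infty).$$
No such generator has fixed sample size.

*Proof.* The universe consists of strings $s,v_1,v_2,\dots$ and disjoint infinite sets $A_1,A_2,\dots$ of further strings. Enumerate $s$ and $v_1$ first. Then, at stage $j\ge1$, list $v_{j+1}$ followed by the next string of each of $A_1,\dots,A_j$, in this order. The languages are
$$L_0=\{v_1,v_2,\dots\},\qquad L_j=\{s,v_1,\dots,v_j\}\cup A_j\quad(j\ge1).$$

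Let $D$ have support $L_0$, with $D(v_i)$ proportional to $2^{-i^2}$. The string $s=u_1$ is a witness for all other languages, so $w(D)=1$ and $m(D)=1$.

Put $p_j=D(v_j)/2$ and $t_j=\sum_{i>j}D(v_i)=o(p_j)$. Let $D_j$ agree with $D$ on $v_1,\dots,v_j$ and spread the remaining mass $t_j$ over all of $A_j$. Define $Q_j=(1-p_j)D_j+p_j\delta_s$, where $\delta_s$ is the point mass at $s$.

The support of $Q_j$ is $L_j$. Every other language contains $v_{j+1}$ or the first string of some $A_i$ with $i<j$. These witnesses precede all of $A_j$. Also $Q_j(v_i)\ge p_j=Q_j(s)$ for $i\le j$. So $Q_j$ is admissible, only $L_j$ is good, and $m(Q_j)=p_j$.

The supports of $D$ and $Q_j$ have a finite intersection. By Lemma A.2, each distribution conflicts with the other, with $F$ a difference of the two supports. Lemma A.1(a) and (d) give
$$d(Q_j\|D)\le\varepsilon(p_j+t_j),\qquad d(D\|Q_j)\le\varepsilon t_j+d(D_j\|Q_j)\le\varepsilon t_j-\log(1-\theta p_j).$$
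The product of these bounds is $(1+o(1))\theta\varepsilon p_j^2$, and Lemma 2.2(c) applies.

With a fixed sample size, (1) would give $\rho(D)\le\varepsilon(p_j+t_j)\to0$. ∎

Theorem 4.2(a) achieves $\rho(D)\ge\theta$ and $\rho(Q_j)\ge\varepsilon m(Q_j)^2$ for large $j$. So the term $\varepsilon m^2$ in (3) cannot be multiplied by any constant larger than $1$.

## 6 Discussion

Stopping helps because both the sample size and the confidence may adapt to the distribution, and both must. In the instance of Theorem 5.2, suppose that a generator with an exponential rate has $n_k(D)=\Theta(k)$. Then (1) forces $n_k(Q_j)=\Omega(k/p_j)$ and $\log(1/e_k(Q_j))=O(kp_j)$, with constants independent of $j$. One factor of the mass floor is lost in time and another in confidence.

For tasks with one correct answer, Theorem 2.4 shows that such trade-offs are the only constraint. Generation has a further one. For three disjoint languages, an exponential rate is possible if exactly one language is promised to be good, and impossible without this promise. The obstruction comes from distributions with more valid strings.

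**Limits.** The exponents are asymptotic, and we do not bound running times. The gain concerns the expected sample size; measured against a hard cap on $\tau$, the fixed-size lower bounds still apply. For identification, we prove optimality in $g$ only at fixed $\varepsilon$. The necessity in Theorem 4.3 is proved for finite collections. We do not characterize the infinite collections with $\chi\ge3$ that admit an exponential rate.

## Appendix A. Auxiliary results

We use Hoeffding's lemma, the Efron–Stein inequality and the variational formula for KL (Boucheron et al., 2013). We also use the Laplace mechanism: noise of scale $\Delta/\varepsilon$ makes a statistic of $\ell_1$-sensitivity $\Delta$ an $\varepsilon$-DP release (Dwork et al., 2006).

**Lemma A.1 (The divergence).**

(a) $|d(Q\|D)-d(Q'\|D)|\le\varepsilon\,\mathrm{TV}(Q,Q')$, and $0\le d(Q\|D)\le\min\{\mathrm{KL}(Q\|D),\varepsilon\,\mathrm{TV}(Q,D)\}$.

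(b) If $t=\mathrm{TV}(Q,D)$, then $d(Q\|D)\ge\min\{2t^2,\varepsilon t/2\}$.

(c) If $D(u)=0$, then $d(Q\|D)\ge\varepsilon Q(u)$. If $Q(u)=0$, then $d(Q\|D)\ge\theta D(u)$.

(d) If $D=(1-p)Q+pP$ for a distribution $P$, then $d(Q\|D)\le-\log(1-\theta p)$.

*Proof.* (a) The first claim follows from $|\mathbb E_Qf-\mathbb E_{Q'}f|\le\varepsilon\,\mathrm{TV}(Q,Q')$. The choice $f=0$ gives $d\ge0$, and the variational formula gives $d\le\mathrm{KL}$. So $d(D\|D)=0$, and the first claim gives $d\le\varepsilon\,\mathrm{TV}$.

(b) Choose $A$ with $Q(A)-D(A)=t$, and take $f=\lambda\mathbf 1_A$ with $\lambda=\min\{4t,\varepsilon\}$. Hoeffding's lemma gives $d\ge\lambda t-\lambda^2/8\ge\lambda t/2$.

(c) Take $f=\varepsilon\mathbf 1_{\{u\}}$ in the first case. In the second, $f=\varepsilon\mathbf 1_{\mathcal U\setminus\{u\}}$ gives $-\log(1-\theta D(u))\ge\theta D(u)$.

(d) We have $\mathbb E_Pe^f\ge1\ge e^{-\varepsilon}\mathbb E_Qe^f$. So $\mathbb E_De^f\ge(1-\theta p)\mathbb E_Qe^f\ge(1-\theta p)e^{\mathbb E_Qf}$. ∎

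**Lemma A.2 (Outputs leave every finite set).** If an $\varepsilon$-DP generator has $e_k(Q)\to0$, then $\Pr_Q[\hat x\in\operatorname{supp}(Q)\setminus T]\to1$ for every finite $T$.

*Proof.* Outputs outside the support are errors. For $u\in\operatorname{supp}(Q)$, privacy in the first entry gives
$$\Pr\nolimits_Q[\hat x=u]\le e^\varepsilon\Pr\nolimits_Q[\hat x=u\mid x_1=u]\le e^\varepsilon e_k(Q)/Q(u)\to0.\qquad∎$$

## Appendix B. Proofs for Section 2

**Proof of Lemma 2.3.** Put $M=\lceil\sqrt k\rceil$, $\ell=\lceil\log(k+1)\rceil$ and $r=k^{-1/8}$. Let $\pi$ merge all strings outside $\mathcal U_\ell$ into one symbol. Write $t(Q)=Q(\mathcal U\setminus\mathcal U_\ell)$, and let $\|\cdot\|$ be half the $\ell_1$-norm. Call $Q\in\mathcal P$ *eligible* if
$$B(Q)\le\ell\quad\text{and}\quad B(Q)\sqrt{t(Q)}\le1.$$
Each fixed $Q$ is eligible for all large $k$. For eligible $Q$, put $N(Q)=\lceil B(Q)k\rceil+M\le\ell k+M$.

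*The algorithm.* A round has two steps, both on fresh strings.

1. Read $M$ strings. Add Laplace noise of scale $2/\varepsilon$ to each of the $\ell+1$ counts, round to integers, and divide by $M$. Call the result $\tilde P$. Among the eligible $Q$ with $\|\pi Q-\tilde P\|\le r$, choose one with the least $N(Q)$, by a fixed rule. If there is none, the round fails.
2. Read $N=N(Q)$ strings, and let $\hat P$ be their empirical distribution after merging. Draw a Laplace variable $Z$ of scale $1/\varepsilon$. If $N\|\hat P-\pi Q\|+Z\le3rN$, stop and return $y(Q)$. Otherwise the round fails.

After $k$ failed rounds, return a fixed label. The vector $\tilde P$ takes countably many values, so the choice of $Q$ is measurable. On every stream, $M\le\tau\le\bar\tau_k:=k(\ell k+2M)$.

*Privacy.* Fix a transcript of noisy histograms and verdicts. It determines the positions of the blocks that were read, the stopping time, and the output. Its probability is a product with one factor for each block. Each factor is the probability of an event under an $\varepsilon$-DP Laplace mechanism, because the histogram has sensitivity $2$ and $N\|\hat P-\pi Q\|$ has sensitivity $1$. One entry of the stream affects at most one factor. Summing over transcripts proves privacy.

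*The sample size.* Fix $D\in\mathcal P$, and take $k$ so large that $D$ is eligible. An empirical distribution of at least $M$ merged strings has expected distance at most $(\ell+1)/\sqrt M$ from $\pi D$. Noise and rounding add $O(\ell/M)$. By Markov's inequality, there is $\eta=O(\ell k^{-1/8})$ that bounds the probability of each of the events
$$\|\tilde P-\pi D\|>r\qquad\text{and}\qquad\|\hat P-\pi D\|+|Z|/N>r,$$
the second conditionally on any proposal.

Outside the first event, $D$ itself is a candidate. The proposal then has $N(Q)\le N(D)$ and $\|\pi Q-\pi D\|\le2r$. Outside both events, the test accepts. So a round fails with probability at most $2\eta$, and its expected length is at most
$$M+N(D)+\eta(\ell k+M)=(B(D)+o(1))k.$$
The rounds are i.i.d., and round $i$ is reached with probability at most $(2\eta)^{i-1}$. Hence $n_k(D)\le(B(D)+o(1))k$.

*Wrong proposals.* Fix an eligible $Q$ with $y(Q)\ne y(D)$. Let $d_\pi\ge0$ be the supremum in the definition of $d(Q\|D)$, restricted to functions $f$ that are constant outside $\mathcal U_\ell$. Each such $f$ satisfies $\varepsilon\|\hat P-\pi Q\|\ge\mathbb E_Qf-\mathbb E_{\hat P}f$. Also $\Pr[Z\le z]\le e^{\varepsilon z}$ for every real $z$. Given the block, the test therefore accepts with probability at most
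$$\exp\big(3\varepsilon rN-N\,\mathbb E_Qf+N\,\mathbb E_{\hat P}f\big).$$
Average over the i.i.d. block and optimize $f$. Under $D$, the test accepts $Q$ with probability at most $\exp(3\varepsilon rN-Nd_\pi)$.

*The loss from merging.* Take any $f:\mathcal U\to[0,\varepsilon]$. We can make it constant outside $\mathcal U_\ell$ in two ways.

- Resetting it to $0$ there lowers $\mathbb E_Qf$ by at most $\varepsilon t(Q)$, and does not raise $\mathbb E_De^f$.
- Resetting it to $\varepsilon$ there does not lower $\mathbb E_Qf$. It raises $\log\mathbb E_De^f$ by at most $(e^\varepsilon-1)t(D)$, because $\mathbb E_De^f\ge1$.

Consequently,
$$d(Q\|D)-d_\pi\le\min\{\varepsilon t(Q),(e^\varepsilon-1)t(D)\}\le e^\varepsilon\sqrt{t(Q)\,t(D)}.$$
By (2) and eligibility,
$$Nd_\pi\ge kB(Q)d_\pi\ge k\big(R(D)-e^\varepsilon\sqrt{t(D)}\big).$$
The right side does not depend on $Q$, and $t(D)\to0$. Moreover, $rN\le r(\ell k+M)=o(k)$. A union bound over the rounds gives
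$$e_k(D)\le k\,e^{-(R(D)-o(1))k}+(2\eta)^k=e^{-(R(D)-o(1))k}.\qquad∎$$

**Proof of Lemma 2.6.** Let $\Delta$ be the set of distributions with support inside $V$. It is a complete metric space under TV. Let $X\subseteq\Delta$ consist of those with support exactly $V$. The complement of $X$ is the union of the closed nowhere dense sets $\{Q\in\Delta:Q(u)=0\}$ for $u\in V$. In particular, $X$ is dense.

*A uniform time bound.* For integers $b\ge1$, let
$$C_b=\{Q\in\Delta:\ \Pr\nolimits_Q[\tau\le bs_k]\ge\tfrac12\text{ for all }k\ge b\}.$$
Each probability here depends on finitely many entries of the stream, so it is continuous in $Q$. Thus $C_b$ is closed. By the hypothesis and Markov's inequality, the sets $C_b$ cover $X$. By Baire's theorem, some $C_b$ contains a nonempty open set $O_0$. Fix this $b$.

*Confining the output.* We construct nonempty open sets $O_0\supseteq O_1\supseteq\dots\supseteq O_h$ and finite sets $T_i$ such that
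$$\Pr\nolimits_Q[\tau\le bs_k,\ \hat x\notin L_i\cup T_i]\to0\quad\text{for every }Q\in O_i.\tag{4}$$

The set $O_{i-1}$ contains a distribution with a finite support $T_i$. Mixing in a small multiple of a distribution with support $L_i$ gives some $D_i\in O_{i-1}$ with support $L_i\cup T_i$. By hypothesis, $e_k(D_i)\le e^{-c_is_k}$ for some $c_i>0$ and all large $k$. Let
$$O_i=\{Q\in O_{i-1}:\mathrm{TV}(Q,D_i)<c_i/(2\varepsilon b)\}.$$

Suppose that (4) fails at some $Q\in O_i$. Then the probability in (4) is at least some $a>0$ for infinitely many $k$. Every output outside $L_i\cup T_i$ is an error under $D_i$, and $d(Q\|D_i)\le c_i/(2b)$. For these $k$, Lemma 2.2(a) gives $e_k(D_i)\ge\exp(-c_is_k/2-O(\sqrt{s_k}))$. This contradicts the choice of $c_i$.

*The conclusion.* Pick $Q\in O_h\cap X$. Since $Q\in C_b$, (4) shows that the output lies in $\bigcap_i(L_i\cup T_i)$ with probability at least $\frac12-o(1)$. By hypothesis $e_k(Q)\to0$, so this set is infinite by Lemma A.2. The sets $T_i$ are finite, so $\bigcap_iL_i$ is infinite. ∎

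## Appendix C. Proofs for Section 4

**Proof of Theorem 4.3.** Only necessity remains. Let $\mathcal C=\{L_1,\dots,L_h\}$, and let a generator have a positive exponent at every admissible distribution. If $\bigcap_iL_i$ is infinite, then $\chi=1$. So assume that it is finite.

*A frequent cell.* Partition $\mathcal U$ into at most $2^h$ cells according to membership in $L_1,\dots,L_h$. Let $Q$ be admissible. By Lemma A.2, the output lies in an infinite cell with probability tending to $1$. By Markov's inequality, $\tau\le2n_k(Q)$ with probability at least $\frac12$. So for all large $k$, some infinite cell $A_k(Q)$ satisfies
$$\Pr\nolimits_Q[\tau\le2n_k(Q),\ \hat x\in A_k(Q)]\ge2^{-h-2}.$$
Apply Lemma 2.2(a), using $d\le\varepsilon$ and $n_k(Q)\ge1$. There is a constant $C=C(\varepsilon,h)$ such that, for these $k$,
$$\log(1/e_k(D))\le C\,n_k(Q)\quad\text{whenever }\operatorname{supp}(D)\cap A_k(Q)=\varnothing.\tag{5}$$

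*The fastest scale.* Fix distributions $D_i$ with supports $L_i$, and let $s_k=\min_in_k(D_i)\to\infty$. Choose $0<c<\min_i\rho(D_i)$.

Let $Q$ be admissible. The infinite cell $A_k(Q)$ cannot lie in all the languages, so it is disjoint from some $L_i$. The index $i$ may depend on $k$. For large $k$, (5) gives
$$c\,s_k\le c\,n_k(D_i)\le\log(1/e_k(D_i))\le C\,n_k(Q).$$
Since $\rho(Q)>0$, it follows that
$$e_k(Q)\le e^{-\Omega(s_k)}\quad\text{for every admissible }Q.\tag{6}$$

*The first core.* Pass to a subsequence on which one index $i$ attains the minimum $s_k$ and the cell $A_k(D_i)$ is a constant cell $A$. This does not decrease any exponent, and it preserves (6). Put $V=\mathcal U\setminus A$.

If $D$ is admissible and $\operatorname{supp}(D)\subseteq V$, then (5) with $Q=D_i$ gives $\log(1/e_k(D))\le Cs_k$. Since $\rho(D)>0$, we obtain
$$n_k(D)=O(s_k).\tag{7}$$

*The second core.* Let $\mathcal C'$ be the set of languages disjoint from $A$. It is nonempty, and its members lie in $V$. Statements (6) and (7) are the hypotheses of Lemma 2.6 for $\mathcal C'$ and $V$. So $K=\bigcap_{L\in\mathcal C'}L$ is infinite.

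Every language outside $\mathcal C'$ contains the cell $A$. Thus every language contains $A$ or $K$, and $\chi(\mathcal C)\le2$. ∎
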